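\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,tikz-cd}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\G}{\mathbf G}
\newcommand{\B}{\mathbf B}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\kk}{\mathbf k}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\QL}{\mathsf{QL}}
\newcommand{\Lin}{\mathsf L}
\newcommand{\Mix}{\operatorname{Mix}}

\title{The tropical cone as a metric completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Matveev and Portegies proved that the tropical cone of diagrams of finite
probability spaces is a closed convex cone in a Banach space, and that linear
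sequences are dense in it. We give a short, self-contained proof, valid for
every indexing category and every non-zero admissible bound on the defect.
The Banach space is built first, and a single coupling shows that the closure
of the set of ordinary diagrams in it is a cone. The tropical cone is then
identified with this closure. We also show that, for three random variables,
taking the closure adds new points.
\end{abstract}
\maketitle

\section{Introduction}

In \cite{MP19} Matveev and Portegies introduced the \emph{tropical cone} as a
tool for information optimization problems, such as the description of the
entropic cone. Its points are sequences of diagrams of finite probability
spaces that behave like tensor powers, up to a defect bounded by a multiple of
an \emph{admissible} function $\varphi$. The defect may be measured with the
intrinsic entropy distance or with its asymptotic version. Their main theorem,
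\cite[Theorem 4.5]{MP19}, compares the resulting spaces. It says that exact
tensor powers are dense in each of them and that, for $\varphi>0$, the largest
one is complete. Combined with \cite[Proposition 3.1]{MP19}, it realizes the
tropical cone as a closed convex cone in a Banach space.

The proof in \cite{MP19} takes place in the spaces of sequences. Completeness
comes from a diagonal argument, which needs a ``uniformly bounded defect
property''. Density needs a ``vanishing defect property'' and a further
approximation argument. The two properties are verified, for
$\varphi(t)=t^\alpha$, by modifying whole sequences with four estimates on
mixtures, which rest on the Slicing Lemma of \cite{MP18}. The Banach space
appears last. We know of no other proof; the survey \cite{MP20} quotes the
result from \cite{MP19}.

The purpose of this article is to show that most of this work disappears if
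one starts with the Banach space. Ordinary diagrams form an additive submonoid
$M$ of it, and every quasi-linear sequence has a slope, which determines it up
to asymptotic equivalence. One estimate on mixtures shows that the closure $K$
of $M$ is a cone, so every slope lies in $K$. Conversely, given $v\in K$, we
choose for each $n$ a diagram within distance one of $nv$, and obtain a
sequence with slope $v$ and defect at most three. Completeness now means that
$K$ is closed, and density means that $K$ is the closure of $M$. The outside
tools are Fekete's lemma and the basic properties of Shannon entropy.

The ingredients have precedents. The embedding in a Banach space is of
R{\aa}dstr\"om's type \cite{Rad52}. We combine the cancellation property, due
to Fritz (see \cite[Proposition 2.2]{MP19}), with the completion of a rational
seminorm, as in \cite[Section 3]{Pol18}. The existence of slopes is a dyadic
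argument in the manner of Hyers \cite{Hye41} and de Bruijn and Erd\H os
\cite{BE52}, and our estimate is a variant of \cite[Lemma 2.3]{MP19}. Mixing
with a point to imitate a root is the idea of \cite[Lemma 4.2]{MP19}. For
entropy vectors it goes back to the proof by Zhang and Yeung that the closure
of the entropic region is a convex cone \cite{ZY97}. Vrana \cite{Vra26} has
recently studied related completions of preordered semirings by approximately
geometric sequences. Our contribution is the identification of the tropical
cone with $K$, and the short route to the theorem that it provides.

The article is organized as follows. Section~\ref{s:monoids} constructs the
Banach space and the slope for an abstract monoid. Section~\ref{s:diagrams}
treats diagrams and proves the main result, Theorem~\ref{t:main}. The last two
sections are not needed for that proof. Section~\ref{s:aep} gives a direct
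proof of the tropical Asymptotic Equipartition Property, and
Section~\ref{s:three} shows that $M\ne K$ for three random variables.

\section{Metric Abelian monoids and their asymptotic cones}\label{s:monoids}

\subsection{Metric Abelian monoids}
Distances may vanish on distinct points. As in \cite{MP19}, a
distance-preserving map is an \emph{isometry} if every point of the target is
at distance zero from some point of the image.

A \emph{metric Abelian monoid} is a commutative monoid $(\Gamma,+,0)$ with a
pseudo-distance $d$ such that $d(x+z,y+z)\le d(x,y)$. Equivalently,
\begin{equation}\label{e:sub}
 d(x+x',y+y')\le d(x,y)+d(x',y').
\end{equation}
By Fekete's lemma on subadditive sequences, the limit
\[
 \delta(x,y):=\lim_{n\to\infty}\frac1n\,d(nx,ny)
\]
exists. It is a pseudo-distance satisfying \eqref{e:sub}, and we have
$\delta\le d$ and $\delta(nx,ny)=n\delta(x,y)$. In particular, starting from
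$\delta$ instead of $d$ gives the same $\delta$.

\subsection{Grothendieck construction}

\begin{proposition}\label{p:banach}
There are a real Banach space $\B$ and an additive map $\Gamma\to\B$,
$x\mapsto[x]$, such that $\|[x]-[y]\|=\delta(x,y)$.
\end{proposition}

\begin{proof}
We can pass from $nx+z$ to $ny+z$ by replacing one $x$ with $y$ at a time.
Each step has length at most $\delta(x+z,y+z)$, so
\[
 n\delta(x,y)=\delta(nx,ny)\le n\delta(x+z,y+z)+2\delta(z,0).
\]
Dividing by $n\to\infty$ and using \eqref{e:sub}, we get
$\delta(x+z,y+z)=\delta(x,y)$.

On the rational vector space with basis $(e_x)_{x\in\Gamma}$, put
\[
 \Big\|\frac1n\Big(\sum_a e_{x_a}-\sum_b e_{y_b}\Big)\Big\|
 :=\frac1n\,\delta\Big(\sum_a x_a,\sum_b y_b\Big).
\]
Two expressions for one vector become identical after passing to a common
denominator and cancelling common terms. Neither operation changes the
right-hand side, which therefore defines a function on the vector space. It is
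a seminorm, by the homogeneity of $\delta$ and \eqref{e:sub}. Let $\B$ be the
completion of the quotient by the null vectors, with real scalars acting by
continuity, and let $[x]$ be the class of $e_x$. The map is additive because
$e_{x+y}-e_x-e_y$ is a null vector.
\end{proof}

\subsection{Quasi-linear sequences}
A non-decreasing function $\varphi\colon[1,\infty)\to[0,\infty)$ is
\emph{admissible} if, for some constant $D$,
\[
 s\int_s^\infty\frac{\varphi(t)}{t^2}\,dt\le D\varphi(s)
 \qquad\text{for all }s\ge1.
\]
Taking $s=1$ shows that either $\varphi\equiv0$ or $\varphi(1)>0$. The space
$\QL_\varphi(\Gamma,d)$ of \emph{quasi-linear sequences} consists of all
$\gamma\colon\mathbb N_0\to\Gamma$ such that $\gamma(0)=0$ and, for some
constant $c=c(\gamma)$,
\[
 d\big(\gamma(m+n),\gamma(m)+\gamma(n)\big)\le c\,\varphi(m+n)
 \qquad\text{for all }m,n\ge1.
\]
The left-hand side is the \emph{defect}. The elements of
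$\Lin(\Gamma,d):=\QL_0(\Gamma,d)$ are the \emph{linear sequences}. All these
spaces carry the \emph{asymptotic distance}
\[
 \hat d(\gamma,\eta):=\lim_{N\to\infty}\frac1N\,d\big(\gamma(N),\eta(N)\big).
\]
The next lemma shows that this limit exists, and computes it.

\begin{lemma}\label{l:slope}
Every $\gamma\in\QL_\varphi(\Gamma,d)$ has a \emph{slope}
\[
 \sigma(\gamma):=\lim_{n\to\infty}\frac1n[\gamma(n)]\in\B,
\]
and $\hat d(\gamma,\eta)=\|\sigma(\gamma)-\sigma(\eta)\|$ for all
$\gamma,\eta\in\QL_\varphi(\Gamma,d)$.
\end{lemma}

\begin{proof}
After rescaling $\varphi$ we may take $c=1$ for both sequences. Fix $n\ge1$.
For $N=mn+r$ with $0\le r<n$, put $\gamma_n(N):=m\gamma(n)+\gamma(r)$ and
$b(N):=d(\gamma(N),\gamma_n(N))$. We claim that
\[
 b(N)\le N\sum_{i=1}^{j}\frac{\varphi(2^in)}{2^{i-1}n}
 \qquad\text{for }N\le2^jn.
\]
For $j=0$ both sides vanish. If $2^{j-1}n<N\le2^jn$, split $N=N'+N''$ with
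$N'=2^{j-1}n$. Then $N''\le N'$ and
$\gamma_n(N)=\gamma_n(N')+\gamma_n(N'')$, so
\[
 b(N)\le b(N')+b(N'')+\varphi(N),
 \qquad \varphi(N)\le N\,\frac{\varphi(2^jn)}{2^{j-1}n}.
\]
The claim follows by induction on $j$. Since
$\varphi(s)/s\le2\int_s^{2s}\varphi(t)t^{-2}dt$, it gives, for all $N$,
\begin{equation}\label{e:blocks}
 d\big(\gamma(N),\gamma_n(N)\big)\le N\varepsilon_n,
 \qquad\text{where }
 \varepsilon_n:=4\int_n^\infty\frac{\varphi(t)}{t^2}\,dt\longrightarrow0.
\end{equation}

Now let $N\to\infty$ with $n$ fixed. The remainders $\gamma(r)$ and $\eta(r)$
range over a finite set and $m/N\to1/n$. Hence
\[
 \frac{[\gamma_n(N)]}N\to\frac{[\gamma(n)]}n,
 \qquad
 \frac{d(\gamma_n(N),\eta_n(N))}N\to\frac{\delta(\gamma(n),\eta(n))}n .
\]
Combining this with \eqref{e:blocks} and $\delta\le d$, we obtain
\begin{gather*}
 \limsup_{N\to\infty}
 \Big\|\frac{[\gamma(N)]}N-\frac{[\gamma(n)]}n\Big\|\le\varepsilon_n,\\
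 \limsup_{N\to\infty}
 \Big|\frac{d(\gamma(N),\eta(N))}N
 -\Big\|\frac{[\gamma(n)]}n-\frac{[\eta(n)]}n\Big\|\,\Big|\le2\varepsilon_n.
\end{gather*}
The first line shows that $[\gamma(n)]/n$ is a Cauchy sequence. Letting
$n\to\infty$ in the second gives the formula for $\hat d$.
\end{proof}

Sequences are added termwise. For $\varphi\not\equiv0$ they are multiplied by
$\lambda\ge0$ according to
$(\lambda\cdot\gamma)(n):=\gamma(\lfloor\lambda n\rfloor)$. This sequence is
again in $\QL_\varphi(\Gamma,d)$: with $\mu=\max\{1,\lambda\}$ and $s=m+n$, its
defect is at most $2c\varphi(\mu s)+d(\gamma(1),0)$, and
$\varphi(\mu s)\le\mu s\int_{\mu s}^\infty\varphi(t)t^{-2}dt\le\mu D\varphi(s)$.
The definition of the slope gives
\begin{equation}\label{e:linear}
 \sigma(\gamma+\eta)=\sigma(\gamma)+\sigma(\eta),
 \qquad \sigma(\lambda\cdot\gamma)=\lambda\,\sigma(\gamma).
\end{equation}

\section{Tropical diagrams}\label{s:diagrams}

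\subsection{Diagrams of probability spaces}
An \emph{indexing category} $\G$ is a finite poset category in which any two
objects have a least common ancestor. It has an initial object $o$, and we
write $|\G|$ for the number of its objects. A \emph{$\G$-diagram} $\X$ consists
of finite probability spaces $X_i$, $i\in\G$, and commuting measure-preserving
maps $X_i\to X_j$, one for each arrow $i\to j$. Points of weight zero are
ignored. A \emph{sample} of $\X$ is a random point $\xi$ with the law of
$X_o$, and $\xi_i$ denotes its image in $X_i$. Isomorphism classes of
$\G$-diagrams form a commutative monoid $\Prob\langle\G\rangle$ under the
independent product $\otimes$. We write $\X^n$ for tensor powers.

Let $H$ denote Shannon entropy in natural units, and let
$h(t):=-t\ln t-(1-t)\ln(1-t)$. The \emph{intrinsic entropy distance} is
\begin{equation}\label{e:k}
 \kk(\X,\Y):=\inf\sum_{i\in\G}\big(H(\xi_i\mid\eta_i)+H(\eta_i\mid\xi_i)\big),
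\end{equation}
where the infimum is over all couplings of a sample $\xi$ of $\X$ with a sample
$\eta$ of $\Y$. In \cite{MP19} it is written as the infimum of
$\sum_i(2H(Z_i)-H(X_i)-H(Y_i))$ over fans of diagrams $\X\leftarrow\Z\to\Y$.
The two agree, since a fan induces a coupling with
$H(\xi_i,\eta_i)\le H(Z_i)$, and a coupling induces a fan with equality.

Gluing two couplings and using
$H(\xi_i\mid\zeta_i)\le H(\xi_i\mid\eta_i)+H(\eta_i\mid\zeta_i)$ proves the
triangle inequality. Appending the same independent sample of $\Z$ to $\xi$ and
$\eta$ proves $\kk(\X\otimes\Z,\Y\otimes\Z)\le\kk(\X,\Y)$. Thus
$\Gamma:=\Prob\langle\G\rangle$ is a metric Abelian monoid. The corresponding
$\delta$ is the \emph{asymptotic entropy distance}
\[
 \kappa(\X,\Y):=\lim_{n\to\infty}\frac1n\,\kk(\X^n,\Y^n).
\]
Proposition~\ref{p:banach} gives one Banach space $\B$, which serves for both
$d=\kk$ and $d=\kappa$. We set
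\[
 M:=\{[\X]:\X\in\Gamma\}\subset\B,\qquad K:=\overline M.
\]

\subsection{Mixtures}
For $t\in[0,1]$, let $\Mix_t\X$ be the mixture of $\X$ with a point. Its spaces
are $X_i\sqcup\{*\}$, where the weights on $X_i$ are multiplied by $t$ and $*$
has weight $1-t$. Its maps are those of $\X$, extended by $*\mapsto*$.

\begin{lemma}\label{l:mix}
For every $\G$-diagram $\X$ and every $t\in[0,1]$,
\[
 \big\|[\Mix_t\X]-t[\X]\big\|\le|\G|\,h(t).
\]
\end{lemma}

\begin{proof}
Let $\xi^1,\xi^2,\dots$ be independent samples of $\X$. Independently of them,
let $\beta\in\{0,1\}^N$ consist of independent coins, each equal to $1$ with
probability $t$. Let $S$ be the number of ones, and put $m:=\lfloor tN\rfloor$.
Write $\xi^1,\dots,\xi^S$, in this order, at the positions of the ones, and
write $*$ elsewhere. The resulting word $W$ is a sample of $(\Mix_t\X)^N$. It
is coupled with the sample $W':=(\xi^1,\dots,\xi^m)$ of $\X^m$.

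For each object $i$, knowing $W_i$ is the same as knowing
$(\beta,\xi^1_i,\dots,\xi^S_i)$. Therefore
\begin{align*}
 H(W_i\mid W'_i)&\le Nh(t)+\mathbb E(S-m)^+\,H(X_i),\\
 H(W'_i\mid W_i)&=\mathbb E(m-S)^+\,H(X_i).
\end{align*}
Since $S$ has mean $tN$ and variance at most $N$, we have
$\mathbb E|S-m|\le\sqrt N+1$. Summing over $i$ and using $\kappa\le\kk$, we get
\[
 \big\|N[\Mix_t\X]-m[\X]\big\|\le N|\G|\,h(t)+(\sqrt N+1)\sum_iH(X_i).
\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

\begin{corollary}\label{c:cone}
The closed set $K$ is a convex cone.
\end{corollary}

\begin{proof}
The bound in Lemma~\ref{l:mix} does not depend on the diagram. So for
$\lambda\ge0$ and integers $n>\lambda$,
\[
 \big\|[\Mix_{\lambda/n}(\X^n)]-\lambda[\X]\big\|\le|\G|\,h(\lambda/n)
 \longrightarrow0\qquad(n\to\infty).
\]
Hence $\lambda M\subset K$. Also $M+M\subset M$. Taking closures gives
$\lambda K\subset K$ and $K+K\subset K$.
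\end{proof}

\subsection{The tropical cone}
We can now prove \cite[Theorem 4.5]{MP19}, together with the description of
the tropical cone as a cone in a Banach space.

\begin{theorem}\label{t:main}
Let $\G$ be an indexing category, $\Gamma=\Prob\langle\G\rangle$, and let
$\varphi$ be admissible. In the commutative diagram
\[
\begin{tikzcd}[row sep=tiny]
 & \big(\Lin(\Gamma,\kk),\hat\kk\big)
   \arrow[hook]{r}{\jmath_1}\arrow[hook]{dd}{\imath_1}
 & \big(\QL_\varphi(\Gamma,\kk),\hat\kk\big)\arrow[hook]{dd}{\imath_2}\\
 (\Gamma,\kappa)\arrow{ru}{f}\arrow{rd}[swap]{f'} & & \\
 & \big(\Lin(\Gamma,\kappa),\hat\kappa\big)\arrow[hook]{r}{\jmath_2}
 & \big(\QL_\varphi(\Gamma,\kappa),\hat\kappa\big)
\end{tikzcd}
\]
let $f$ and $f'$ send $\X$ to $(\X^n)_{n\ge0}$, and let the other maps be the
inclusions. Then:
\begin{enumerate}
\item $f$, $f'$ and $\imath_1$ are isometries.
\item $\imath_2$, $\jmath_1$ and $\jmath_2$ are isometric embeddings with dense
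image.
\item If $\varphi\not\equiv0$, then $\QL_\varphi(\Gamma,\kappa)$ is complete.
The slope is an isometry from it onto the closed convex cone $K\subset\B$, and
respects sums and multiplication by non-negative scalars.
\end{enumerate}
\end{theorem}

\begin{proof}
Map $\Gamma$ to $\B$ by $\X\mapsto[\X]$, and map the four spaces of sequences
to $\B$ by the slope. These five maps commute with the arrows of the diagram.
They preserve distances, by Proposition~\ref{p:banach} and
Lemma~\ref{l:slope}. Hence all the arrows preserve distances, and it remains to
compare the five images in $\B$.

A linear sequence satisfies $[\gamma(n)]=n[\gamma(1)]$, so its slope is
$[\gamma(1)]$. Thus $\Gamma$ and both spaces of linear sequences have image
$M$. This proves (1).

Every slope is a limit of points $[\gamma(n)]/n$, so it lies in $K$ by
Corollary~\ref{c:cone}. Thus all five images lie between $M$ and its closure.
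This proves (2).

Finally, let $v\in K$. For each $n\ge1$ we have $nv\in K=\overline M$, so we can
choose a diagram $\gamma(n)$ with
\[
 \|[\gamma(n)]-nv\|\le1.
\]
Let $\gamma(0)$ be the diagram of one-point spaces. Then
\[
 \kappa\big(\gamma(m+n),\gamma(m)\otimes\gamma(n)\big)
 =\big\|[\gamma(m+n)]-[\gamma(m)]-[\gamma(n)]\big\|\le3.
\]
If $\varphi\not\equiv0$, then $\varphi\ge\varphi(1)>0$, so
$\gamma\in\QL_\varphi(\Gamma,\kappa)$. Its slope is $v$. Hence
$\QL_\varphi(\Gamma,\kappa)$ has image $K$, which is complete. Together with
\eqref{e:linear}, this proves (3).
\end{proof}

The tropical cone $\Prob[\G]$ is defined in \cite{MP19} as
$\QL_\varphi(\Gamma,\kappa)$ with $\varphi(t)=t^{3/4}$. By the theorem it is
the metric completion of $(\Prob\langle\G\rangle,\kappa)$, and every non-zero
admissible function gives the same cone. The condition $\varphi\not\equiv0$ in
(3) is also assumed in the proof in \cite{MP19}, in its Proposition 2.5. We
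show in Section~\ref{s:three} that it cannot be dropped.

\section{The Asymptotic Equipartition Property}\label{s:aep}

A diagram is \emph{homogeneous} if its automorphism group is transitive on each
of its spaces. The following result is deduced in \cite[Section 5]{MP19} from
the equipartition theorem of \cite{MP18}. We use type classes, as in
\cite{CY02,MP18}. We compare them with tensor powers by the standard device of
a Hamming coupling followed by Fano's inequality.

\begin{theorem}
For every indexing category $\G$, quasi-linear sequences of homogeneous
diagrams are dense in $\Prob[\G]$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:main} it suffices to realize each $[\X]\in M$ as the slope of
such a sequence. Let $X_o$ have $a$ atoms, with weights $p(x)$. Choose integers
$n_x\ge0$ with sum $n$ and $|n_x-np(x)|\le1$. Let $T\subset X_o^n$ be the set
of words in which each letter $x$ occurs $n_x$ times. Pushing the uniform
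measure on $T$ forward to the sets $X_i^n$ gives a diagram $\mathcal H(n)$.
Permutations of the $n$ positions show that it is homogeneous.

Let $\xi$ be a sample of $\X^n$, in which $x$ occurs $N_x$ times. Choose $\eta$
uniformly among the words of $T$ nearest to $\xi$ in the Hamming distance. The
law of $(\xi,\eta)$ is permutation invariant, so $\eta$ is uniform on $T$. The
words differ in $\frac12\sum_x|N_x-n_x|$ positions, which is at most $a\sqrt n$
on average. By invariance, they differ at any given position with probability
at most $s:=a/\sqrt n$. When $s\le\frac12$, Fano's inequality, applied at each
position, bounds each conditional entropy in \eqref{e:k} by $n(h(s)+s\ln a)$.
Hence
\[
 \kk\big(\X^n,\mathcal H(n)\big)=O(\sqrt n\ln n)=O(n^{3/4}).
\]
It follows that $(\mathcal H(n))_n$ lies in $\Prob[\G]$ and has slope $[\X]$.
\end{proof}

\section{The tropical cone for three random variables}\label{s:three}

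Let $\mathbf\Lambda_3$ be the indexing category of non-empty subsets of
$\{1,2,3\}$, with an arrow from each set to each of its non-empty subsets.
Matveev and Portegies conjectured that all maps in Theorem~\ref{t:main} are
isometries. For $\jmath_1$ and $\jmath_2$ this fails, because of an example
that Zhang and Yeung used to show that the entropic region is not closed
\cite{ZY97}. We do not decide whether $\imath_2$ is always an isometry.

\begin{proposition}
For $\G=\mathbf\Lambda_3$ we have $M\ne K$, so $\QL_0(\Gamma,\kappa)$ is not
complete. For this $\G$ and any admissible $\varphi\not\equiv0$, neither
$\jmath_1$ nor $\jmath_2$ is an isometry.
\end{proposition}

\begin{proof}
For a non-empty $I\subset\{1,2,3\}$, let $H_I(\X)$ be the joint entropy of the
variables $\xi_{\{i\}}$, $i\in I$. This function is additive under $\otimes$.
It is $1$-Lipschitz for $\kk$ by \eqref{e:k}, and hence also for $\kappa$.

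Let $\X$ be generated by two independent fair bits and their sum modulo two.
Suppose that $[\Y]=\frac12[\X]$. Then $\kappa(\Y^2,\X)=0$, so $H_I(\Y)$ equals
$\frac12\ln2$ for $|I|=1$ and $\ln2$ for $|I|\ge2$. Thus the three terminal
variables of $\Y$ are pairwise independent, and any two determine the third.
Denote their laws by $p_1,p_2,p_3$. Any atoms $x$ of $p_1$ and $y$ of $p_2$
extend to a triple $(x,y,z)$ of probability
\[
 p_1(x)p_2(y)=p_1(x)p_3(z)=p_2(y)p_3(z)>0.
\]
So $p_1(x)=p_2(y)$ for all such $x$ and $y$, and $p_1$ is uniform. This is
impossible, since its entropy is $\ln\sqrt2$.

Hence $\frac12[\X]\in K\setminus M$. This point is the slope of
$(\X^{\lfloor n/2\rfloor})_n$, which has bounded defect for both $\kk$ and
$\kappa$. Since linear sequences have slopes in $M$, the remaining claims
follow.
\end{proof}

\end{document}
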